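# LARGER WORKING SETS CAN SLOW DOWN THE TRAINING OF BOUND-CONSTRAINED SUPPORT VECTOR MACHINES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The decomposition algorithms of Niu, Zhou, Zhao and Shi bring the $n_N$ best-scoring indices into the working set at each iteration. We ask how many iterations are needed for relative accuracy $\varepsilon$ when the number of samples is unrestricted and only a normalized optimal value $\kappa$ is bounded. For the second-order rule the worst case is $\varepsilon^{-\Theta(n_N)}$. We prove the upper bound $O(\varepsilon^{-n_N})$, which is optimal for $n_N=1$. We also prove the lower bound $\Omega(\varepsilon^{-n_N/n_0})$ for all $n_N\ge n_0$, where $n_0$ is an absolute constant. The lower bound holds for both selection rules, from the zero starting point, with exact subproblem solutions and any number of inherited indices. Thus, on the same data, enlarging the working set can turn $O(1/\varepsilon)$ iterations into an arbitrarily high power of $1/\varepsilon$.

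**Keywords:** decomposition algorithm, support vector machine, working set size, iteration complexity

## 1 Introduction

Consider samples $\mathbf x_1,\dots,\mathbf x_l$ with labels $y_i\in\{-1,1\}$ and a Mercer kernel $K$. The bound-constrained support vector machine (SVM) [2, 3, 4] penalizes the square of the bias together with the weights. Its dual is

$$\min_\alpha\ f(\alpha)=\tfrac12\alpha^TQ\alpha-\mathbf 1^T\alpha\qquad\text{s.t.}\quad 0\le\alpha_i\le C, \tag{1}$$

where $Q_{ij}=y_iy_j(K(\mathbf x_i,\mathbf x_j)+1)$. Let $f^*$ be the minimum, and put

$$P=-f^*,\qquad M=\max\{1/C,Q_{11},\dots,Q_{ll}\},\qquad \kappa=MP.$$

The number $P$ is the optimal primal value. It is at most $lC$, and it stays bounded as $l\to\infty$ if the data are separable with a fixed margin.

Niu, Zhou, Zhao and Shi [1] solve (1) by scoring each index separately, selecting the $n_N$ best, and filling the working set up to size $n_B$ with earlier indices. They prove global convergence without a rate. In their experiments the iteration count falls as the working set grows, with one exception in the last row of their Table 2. A larger working set can only improve a single iteration. We ask whether it can do serious harm to a whole run.

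Hush et al. [6] and List and Simon [7] bound the number of decomposition iterations for absolute accuracy $\Delta$, with a leading term of order $M(lC)^2/\Delta$. Related analyses cover steepest-descent rules [8] and maximum-gain selection without a bias [9]. Linear convergence and global rates are studied in [8, 10, 11], with constants that depend on the instance. Iteration bounds free of $l$ are known for other algorithms, such as Frank–Wolfe methods [12] and the stochastic batch perceptron [13]. Greedy selection of single coordinates is analyzed in the $\ell_1$ norm in [14, 15], and greedy selection of blocks in [16]. We know of no earlier result in which the working set size governs the exponent of the rate.

We show that the second-order rule reaches $f-f^*\le\varepsilon P$ within

$$O\big(n_N\max\{\kappa,n_B\}\,\varepsilon^{-n_N}\big)$$

iterations. For $n_N=n_B=1$ this is $O(MP^2/\Delta)$, so $lC$ is replaced by $P$. Our main result is that the exponent really does grow linearly with $n_N$.

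The upper bound counts iterations against the size of the support, an idea familiar from drop steps in Frank–Wolfe methods [17]. The lower bound prescribes a trajectory and then fits the data to it, as has been done for matching pursuit [18].

Section 2 recalls the algorithms. Section 3 proves the upper bound, and Section 4 the lower bound. Section 5 states what remains open.

## 2 The Decomposition Algorithms

### 2.1 The two scores

Let $F=Q\alpha-\mathbf 1$. With the signs of [1] reversed, the first-order and second-order scores are

$$\ell_i(\alpha)=\max_d\,(-F_id),\qquad q_i(\alpha)=\max_d\,\big(-F_id-\tfrac12Q_{ii}d^2\big).$$

Both maxima are taken over $0\le\alpha_i+d\le C$ and $|d|\le1$. We call $i$ *free* if $0<\alpha_i<C$.

### 2.2 The framework

**Algorithm 1** ([1], with the inheritance strategy of [5])

- **Step 0.** Take $n_B\ge n_N\ge1$, $\alpha^{(0)}=0$, and a working set $\mathcal B^{(0)}$ of size at most $n_B$. Set $k=0$.
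- **Step 1.** Minimize $f$ over the variables in $\mathcal B^{(k)}$ to obtain $\alpha^{(k+1)}$. Increase $k$ by one.
- **Step 2.** Stop if all scores at $\alpha^{(k)}$ vanish. Otherwise *select* for $\mathcal B^{(k)}$ the $n_N$ indices of largest score.
- **Step 3.** Fill $\mathcal B^{(k)}$ up to size $n_B$ with indices *inherited* from $\mathcal B^{(k-1)}$. Take free indices first, then those at $0$, then those at $C$. Within each class prefer those that entered most recently. Go to Step 1.

Ties are broken arbitrarily. We write $n=n_N$ and $\Delta_k=f(\alpha^{(k)})-f^*$, with $\Delta_k=0$ after termination.

## 3 Global Convergence Analysis

This section concerns the second-order rule. Its arguments remain valid if $M$ is replaced by a larger number.

**Lemma 1.** *Let $\alpha,\alpha'$ be feasible with $f(\alpha),f(\alpha')\le0$. If $\tau>0$ and $\max_iq_i(\alpha)\le\tau\le1/(2M)$, then*

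$$f(\alpha)-f(\alpha')\le 8P\sqrt{2M\tau}+\tau\,\big|\{i:\ \alpha_i>0,\ q_i(\alpha)>0,\ \alpha_i'\ne\alpha_i\}\big|.$$

*Proof.* From $-P\le f(\alpha/2)=\frac14f(\alpha)-\frac14\mathbf 1^T\alpha$ we get $\|\alpha\|_1\le4P$. The same holds for $\alpha'$, so $d=\alpha'-\alpha$ satisfies $\|d\|_1\le8P$.

By convexity, $f(\alpha)-f(\alpha')\le-\sum_iF_id_i$. Consider an index with $F_id_i<0$. It has $q_i(\alpha)>0$. Put $s=\sqrt{2\tau/M}\le1/M\le\min\{C,1\}$.

If $\alpha_i$ can move by $s$ in the direction of $d_i$, then $|F_i|s-Ms^2/2\le\tau$, so $|F_i|\le\sqrt{2M\tau}$. Otherwise $\alpha_i>0$ and $|d_i|<s$, so

$$-F_id_i\le\tau+\tfrac12Md_i^2\le\tau+\sqrt{2M\tau}\,|d_i|.$$

Summing over $i$ proves the lemma. $\square$

**Theorem 1.** *Let $\bar K=40000\,n\max\{\kappa,n_B\}$. Algorithm 1 with the second-order rule satisfies*

$$\Delta_k\le P\,(\bar K/k)^{1/n}\qquad\text{for all }k\ge1.$$

*Proof.* Increase $M$ if necessary, so that $\kappa\ge n_B$. Put $\delta_k=\max_iq_i(\alpha^{(k)})$. Then $\Delta_k-\Delta_{k+1}\ge\delta_k$ for $k\ge1$. Let

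$$N_k=|\mathcal B^{(0)}\cup\dots\cup\mathcal B^{(k-1)}|\le n_B+nk,$$

which bounds the support size of $\alpha^{(k)}$. For $j\ge0$ define

$$\tau_j=\frac{2^{-j}}{2M},\qquad E_j=8P\sqrt{2M/\tau_j}=16\kappa\,2^{j/2}.$$

Let $k_j$ be the first $k\ge1$ with $\delta_k\le\tau_j$. Then $k_0\le1+P/\tau_0\le3\kappa$.

For $k_j\le k\le k_{j+1}$, apply Lemma 1 to $\alpha^{(k_j)}$ and $\alpha^{(k)}$. An index counted there has positive score, so it is not in $\mathcal B^{(k_j-1)}$. Since its value changes, it is among the at most $n(k-k_j)$ indices selected in between. It is not one of the $N_k-N_{k_j}$ indices selected for the first time, because its value was positive. Hence

$$\tfrac12\tau_j(k-k_j)\le\tau_jE_j+\tau_j\big(n(k-k_j)-(N_k-N_{k_j})\big).$$

Thus $N_k-N_{k_j}\le E_j+(n-\frac12)(k-k_j)$. We sum these bounds, using $\sum_{i\le j}E_i\le\frac72E_j$ and $n_B+k_0/2\le E_j/2$, and obtain

$$N_k\le(n-\tfrac12)k+4E_j. \tag{2}$$

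Now fix $k\ge k_0$ with $\Delta_k>0$, and choose $j$ with $k_j\le k<k_{j+1}$. Then $\delta_k>\tau_j/2$, and

$$\Delta_k\le\delta_k(2E_j+N_k)\le\delta_k\big((n-\tfrac12)k+6E_j\big).$$

The first inequality follows from Lemma 1 if $\delta_k\le\tau_0$, and from $\Delta_k\le P\le2\kappa\delta_k$ otherwise.

(i) If $k\ge12E_j$, then

$$\Delta_{k+1}\le\Big(1-\frac1{nk}\Big)\Delta_k\le\Big(\frac k{k+1}\Big)^{1/n}\Delta_k.$$

(ii) If $k<12E_j$, then Lemma 1, (2) and $\tau_jE_j^2=128\kappa P$ give

$$\Delta_{k+1}\le\Delta_{k_j}\le\tau_j(E_j+N_k)\le12n\tau_jE_j\le\frac{18432\,n\kappa P}{k}\le\frac{\bar KP}{k+1}.$$

The theorem is trivial for $k\le\bar K$. For larger $k$ it follows from (i) and (ii) by induction. $\square$

For $n=1$ the order $1/k$ is optimal, by the usual sparsity argument [12]. Take $Q=I+\mathbf 1\mathbf 1^T$ and $C=1$, so that $\kappa\le1$. With $s$ nonzero variables the best value is $-s/(2s+2)$. Its relative error tends to $1/(s+1)$ as $l\to\infty$.

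## 4 Slow Convergence with Large Working Sets

By Lemma 1, slow convergence requires the error to be spread over many small multipliers. We describe trajectories that keep replacing such multipliers by still smaller ones, and show that the algorithm can be made to follow them.

### 4.1 Plans

A *plan* of length $T$ consists of thresholds $\theta_0,\dots,\theta_T>0$ and finitely many *atoms*. Atom $i$ has a Euclidean vector $v_i$, a cost $c_i$ and a mass $m_i>0$. It is *present* on a nonempty interval of times in $\{0,\dots,T\}$. Put $\beta_i^k=m_i$ if $i$ is present at time $k$, and $\beta_i^k=0$ otherwise. Its gradient is

$$G_i^k=c_i+\Big\langle v_i,\sum_j\beta_j^kv_j\Big\rangle.$$

Step $k$ leads from time $k$ to time $k+1$. An atom *moves* in a step if it is born or dies in that step.

The plan is *$(r,h,\lambda)$-admissible* if the following conditions hold.

- **(A1)** The total mass $m=\sum_i\beta_i^k$ does not depend on $k$. All of $m$, $\|v_i\|$, $|c_i|$ and $\theta_k$ are at most $\lambda$.
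- **(A2)** In each step at most $r$ atoms move and at least $100$ are born. An atom born in step $s$ does not die before step $s+h+1$.
- **(A3)** $\sum_iG_i^k(\beta_i^{k-1}-\beta_i^k)\ge2\theta_k^2$ for $1\le k\le T$.
- **(A4)** If $i$ moves in one of the steps $k-h,\dots,k$, then $|G_i^k|\le\lambda\theta_k$. Every other atom satisfies either this bound, or both $G_i^k\ge0$ and $\beta_i^kG_i^k\le\theta_k^2/20$.
- **(A5)** At most $h+1$ atoms are present at time $0$. They satisfy $G_i^0=\langle v_i,v_*\rangle$ for a common vector $v_*$ with $\|v_*\|\le\lambda$.

### 4.2 Making the algorithm follow a plan

**Lemma 2.** *Let $n_B\ge n\ge r+6\ge106$ and $h=\lceil n_B/100\rceil+1$. There is $\lambda>0$, depending only on $h$, with the following property. For every $(r,h,\lambda)$-admissible plan of length $T$ there are an instance of (1) with linear kernel and an initial working set such that $l\le3n_B+nT$, $\kappa\le70n_B$, and both rules give*

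$$\Delta_k\ge\frac{P}{40n_B}\sum_{s=k}^{T-1}\theta_s^2\qquad(0\le k<T).$$

*Proof.* In this proof the constants in $O(\cdot)$ depend only on $h$. Let $(\mathbf e_k)_{k\in\mathbb Z}$ be orthonormal. We give each variable an extra vector $u_i$, so that the weighted sum of these vectors at time $k$ is $\theta_k\mathbf e_k$. The $k$-th coordinate of $u_i$ then controls its gradient at time $k$.

*Atoms.* Put $u_i=\sum_{k=0}^T(\xi_i^k/\theta_k)\mathbf e_k$, where

$$\xi_i^k=\begin{cases}-2\theta_k&\text{if $i$ moves in step }k,\\ -G_i^k&\text{if $i$ is born in one of the steps }k-h,\dots,k-1,\\ \theta_k^2-G_i^k&\text{if $i$ dies in step }k-1,\\ 0&\text{otherwise.}\end{cases}$$

The cases are disjoint by (A2), and $\|u_i\|^2\le8+O(\lambda)$ by (A4).

*Carriers.* Consider the directed graph on $\mathbb Z$ with arcs $(s,s+a)$, where $a\in\mathcal L=\{6h,8h,12h-1\}$. Such an arc is born in step $s$ and dies in step $s+a$, so it is present at the times $s<k\le s+a$. Exactly $26h-1$ arcs are present at any time. Give each the mass $\mu=(1-m)/(26h-1)$. The arcs present at some time in $\{0,\dots,T\}$ become variables, called *carriers*.

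The vectors of the carriers present at time $k$ must sum to

$$\mathbf a_k=\mu^{-1}\Big(\theta_k\mathbf e_k-\sum_{\text{atoms}}\beta_i^ku_i\Big),\qquad\|\mathbf a_k\|=O(\lambda).$$

Let $\pi_k$ equal $1$ on the arcs $(k-1,k-1+6h)$ and $(k-1+6h,k-1+12h)$, equal $-1$ on $(k,k-1+12h)$, and vanish elsewhere. Its sum over the arcs present at time $t$ is $1$ if $t=k$ and $0$ otherwise. So the vectors $u_i'=\sum_{k=0}^T\pi_k(i)\mathbf a_k$ have the required sums, and $\|u_i'\|=O(\lambda)$.

A finitely supported circulation sums to zero over the arcs present at any time. We may therefore add one in each coordinate.

For distinct $a,a'\in\mathcal L$, let $\chi_s^{a,a'}$ be the circulation with value $-1$ along $s-a\to s\to s+a'$ and value $1$ along $s-a\to s-a+a'\to s+a'$. The three lengths and their three positive differences are distinct and exceed $h$. We record three facts.

1. Each $\chi_s^{a,a'}$ vanishes on all arcs at a vertex $s'$ with $0<|s'-s|\le h$.
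2. The sum $\nu_s$ of the six circulations $\chi_s^{a,a'}$ equals $-2$ on the six arcs at $s$. It equals $1$ on twelve other arcs, four of each length, and vanishes elsewhere. Hence $\sum_s\nu_s(i)^2=12$ for every arc $i$.
3. On the arcs at $s$, the six circulations span all functions with equal inflow and outflow. Indeed, the pairs $(a,a')$ form a connected bipartite graph on the entering and leaving arcs.

By facts 1 and 3, for $1\le k\le T$ there is a combination $\psi_k$ of the $\chi_s^{a,a'}$ with $\max\{0,k-h\}\le s<k$, having coefficients $O(\lambda)$, with the following property. At each such $s$, the function $i\mapsto\langle u_i',\mathbf e_k\rangle+\psi_k(i)$ vanishes on the leaving arcs and is constant on the entering arcs.

At $s=k-1$ this constant is positive, because by (A3) the net inflow is

$$\langle\mathbf a_{k-1}-\mathbf a_k,\mathbf e_k\rangle\ge\frac1{\mu\theta_k}\Big(\sum_iG_i^k(\beta_i^{k-1}-\beta_i^k)-(1+m)\theta_k^2\Big)>0.$$

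For a carrier $i$ we now put

$$u_i=u_i'+\sum_{k=1}^T\psi_k(i)\mathbf e_k+\sum_{k\in\mathbb Z}\nu_k(i)\mathbf e_k,\qquad\text{so that }\|u_i\|^2=12+O(\lambda).$$

*Decoys.* For each step $k$ add *decoys* with $u_i=-2\mathbf e_k+\lambda\mathbf e_{k+1}$, until these decoys and the atoms and carriers moving in step $k$ form a set $\mathcal S_k$ of size $n$. Decoys will stay at zero. Put $v_i=0$ and $c_i=G_i^k=0$ for carriers and decoys.

*The quadratic program.* Let $z_*=(0,v_*,\theta_0\mathbf e_0)$. For atoms, carriers and decoys set

$$z_i=(1,v_i,u_i),\qquad b_i=1-c_i+\langle z_i,z_*\rangle=1+O(\lambda).$$

To start the run we add two kinds of variables with $b_i=1$, using new orthogonal directions:

- $J$ *fillers*, with mutually orthogonal vectors $z_i$ of squared norm $5/9$, where $n_B\le J<n_B+n$ and $n$ divides $J+1$;
- two *anchors*, with vectors $\mathbf z$ and $\mathbf z+z_*/2$, where $\|\mathbf z\|^2=1/5$.

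Consider

$$\min_\beta\ \tfrac12\Big\|\sum_i\beta_iz_i\Big\|^2-\sum_ib_i\beta_i\qquad\text{s.t.}\quad0\le\beta_i\le2/b_i. \tag{3}$$

For now, compute scores without the restriction $|d|\le1$. If the atoms, carriers and decoys have total value $s$, the objective is at least $s^2/2-2s-2(J+2)\ge-5n_B$.

In *state $k$*, the atoms and carriers present at time $k$ equal their masses, the fillers equal $9/5$, the anchors equal $2$, and all other variables vanish. The fillers then have gradient $0$ and the anchors have gradient $-1/5+O(\lambda)$, so all their scores vanish. The remaining gradients are

$$F_i^k=G_i^k+\theta_k\langle u_i,\mathbf e_k\rangle. \tag{4}$$

*Reaching state $0$.* Let $\mathcal B^{(0)}$ consist of the first anchor and the atoms and carriers present at time $0$. Its size is at most $27h+1\le n_B$. Give these variables their values in state $0$, and keep all others at zero. The gradients of these atoms and carriers are then $F_i^0-\langle z_i,z_*\rangle=0$, by (A5). The first anchor has gradient $-3/5$. So this point solves the first subproblem.

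At this point the scores $(\ell_i,q_i)$ are $(2,9/10)$ for the fillers, $(6/5,4/5)+O(\lambda)$ for the second anchor, and $O(\lambda)$ for all other variables. The next $(J+1)/n$ iterations therefore select the fillers, with the second anchor coming last, and they lead to state $0$. The last of these iterations inherits only fillers.

*Selection in state $k$.* Every $i\in\mathcal S_k$ has $F_i^k=(-2+O(\lambda))\theta_k$, $\|z_i\|^2\le13+O(\lambda)$ and value at most $1/25$. Hence

$$\ell_i\ge3\theta_k,\qquad q_i\ge\theta_k^2/7.$$

Any other carrier has $F_i^k=(\nu_k(i)+O(\lambda))\theta_k$ with $\nu_k(i)\in\{0,1\}$, and $\|z_i\|^2=13+O(\lambda)$. Any other atom either has zero scores or has $F_i^k=G_i^k$, and then (A4) applies. The other decoys have zero scores. So outside $\mathcal S_k$ we have

$$\ell_i\le\theta_k,\qquad q_i\le\theta_k^2/20.$$

Both rules therefore select $\mathcal S_k$.

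*Inheritance and update.* By induction, the inherited indices are $n_B-n$ of the most recently born variables, where a filler counts as born when it is selected. Since $100(h-1)\ge n_B$, each is a filler or was born in one of the steps $k-h+1,\dots,k-1$. In particular it is still free and lies outside $\mathcal S_k$.

By (4), these variables and those born in step $k$ have zero gradient in state $k+1$. The other members of $\mathcal S_k$ are at zero with positive gradient. Thus state $k+1$ solves the subproblem. The objective decreases by at least $\theta_k^2/7$.

*Conversion to an SVM.* Append to each $z_i$ its own orthogonal component of squared norm $\zeta$. If the variable takes an interior value $\bar\beta_i$ during the run, add $\zeta\bar\beta_i$ to $b_i$. Gradients of free variables are unchanged, and for small $\zeta$ all strict inequalities persist. The Hessian is now positive definite, so the subproblem solutions found above are unique.

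Choose any labels, and put $\mathbf x_i=y_iz_i/(b_i\sqrt\rho)$ and $C=2\rho\le1$. The restriction $|d|\le1$ is then inactive. Under the substitution $\alpha_i=\rho b_i\beta_i$, the function $f/\rho$ is the objective of (3) plus $\frac\rho2(\sum_iy_ib_i\beta_i)^2$. The substitution rescales all scores by the same factor.

Subproblem solutions depend continuously on this perturbation. All selections above are strict, except for ties among the interchangeable fillers. Every working variable ends either in the interior or at a bound with nonzero gradient. By induction over the finitely many iterations, for small $\rho$ every perturbed run has the working sets of a run described above, and nearly the same iterates.

Step $s$ of the plan is carried out after iterate $s$ and decreases $f$ by at least $\rho\theta_s^2/8$. Moreover $P\le5n_B\rho$, $M\le14/\rho$ and $l\le n_B+J+1+nT$. These bounds give the lemma. $\square$

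### 4.3 A slow plan

We move a unit of mass through atoms whose cost at time $t$ is of order $t^{-1/p}$. Their gradients are far too large for (A4). A second population cancels each of these gradients while the atom moves, and has smaller gradients itself. A third does the same for the second, and so on. It turns out that $p$ populations suffice, with $O(p)$ moves per step in total.

**Lemma 3.** *There is an absolute integer $c_0\ge100$ with the following property. For all integers $p,h\ge1$ and all $\lambda\in(0,1)$, there is $c>0$ such that $(c_0p,h,\lambda)$-admissible plans of every length exist with $\theta_k^2\ge c\,(k+1)^{-1-1/p}$.*

*Proof.* Here $O(\cdot)$ hides absolute constants, and $O_*(\cdot)$ hides constants depending on $p$ and $h$. We take $g_0$ large in terms of $p,h$, and then $\eta>0$ small in terms of $p,h,\lambda$. The integer $g_1>g_0$ is arbitrary. Truncation preserves admissibility, so arbitrarily long plans suffice.

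*Grids.* We first work in continuous time $t\in[2^{g_0},2^{g_1}]$. On the *generation* $[2^g,2^{g+1})$ put

$$L_j=2^{\lfloor g(p-j)/p\rfloor}\quad(0\le j\le p),\qquad D=\eta(1-2^{-1/p})\,2^{-g-g/p}.$$

Let $\mathcal T_j$ be the grid that divides each generation into cells of length $L_j$. The grids are nested, the nodes of $\mathcal T_0$ are powers of two, and those of $\mathcal T_p$ are the integers. For large $g_0$ we have $L_j/L_{j+1}\ge h+3$.

From one generation to the next, $L_j$ is multiplied by $1$ or $2$, and $D$ by a factor in $[1/4,1/2]$. Also $L_jD\le\eta2^{-g/p}$ and $L_j/L_{j+1}\le2^{1+g/p}$, so

$$L_j^2D\le2\eta L_{j+1}. \tag{5}$$

*Cohorts.* There are levels $j=0,\dots,p-1$, each of total mass $1$. Fix $j$, and let $S$ be the piecewise linear function that takes the values $0,1,2,\dots$ at the successive nodes of $\mathcal T_j$.

Cut the real line at the points $S(\tau)$ and $S(\tau)+1$ for $\tau\in\mathcal T_{j+1}$. The bounded pieces are the *cohorts* of level $j$. The mass $m_i$ of a cohort is its length. At a node $\tau\in\mathcal T_{j+1}$, put $\beta_i(\tau)=m_i$ if the cohort lies in the window $[S(\tau),S(\tau)+1]$, and $\beta_i(\tau)=0$ otherwise. Interpolate linearly between nodes.

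A cohort thus grows during one cell of $\mathcal T_{j+1}$, its *birth cell*, and shrinks during a later one, its *death cell*. Near the ends of the time interval one of these cells is missing. Since $S$ advances by at most $1/(h+3)$ per cell, at least $h+1$ cells separate the two. All subdivisions are dyadic, so each cell is the birth cell of one or two cohorts and the death cell of one or two. Cohort masses are of order $L_{j+1}/L_j$.

A cohort has *type* $\sigma\in\mathcal T_j$ if it lies in $[S(\sigma),S(\sigma)+1]$. The total mass of type $\sigma$ is the hat function $\varphi_\sigma(t)=\max\{0,1-|S(t)-S(\sigma)|\}$.

*Vectors and costs.* For $1\le j<p$ take mutually orthogonal spaces $H_j$, with orthonormal bases $(\mathbf e_\sigma)_{\sigma\in\mathcal T_j}$. Let $A_\sigma^2$ be the minimum of $L_jD/(2p)$ over the cells adjacent to $\sigma$, and put

$$\omega_j(t)=\sum_{\sigma\in\mathcal T_j}\varphi_\sigma(t)A_\sigma\mathbf e_\sigma,\qquad\omega_0=0.$$

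We suppress the level in symbols indexed by nodes.

A cohort $i$ of level $j$ and type $\sigma$ gets the cost $c_\sigma$ and the vector $v_i=a_\sigma+u_i$, where $a_\sigma\in H_j$ and $u_i\in H_{j+1}$. At level $0$ put $a_\sigma=0$ and $c_\sigma=\eta\sigma^{-1/p}$. All other costs vanish, and $u_i=0$ at level $p-1$.

Write $\gamma_\sigma(t)=c_\sigma+\langle a_\sigma,\omega_j(t)\rangle$, and $\gamma_i=\gamma_\sigma$ for a cohort of type $\sigma$. We construct the vectors level by level, so that $\gamma_\sigma\ge0$ at all times and, on each cell $[\sigma,\sigma']$ of $\mathcal T_j$,

$$|\gamma_\sigma-\gamma_{\sigma'}-L_jD|\le\frac j{2p}L_jD,\qquad\gamma_{\sigma'}\le\gamma_\sigma\le B_jL_jD. \tag{6}$$

Here $B_0=2p$, and $B_j=3$ for $j\ge1$. Level $0$ satisfies (6) because $1-2^{-1/p}\ge1/(2p)$.

Assume these properties at a level $j\le p-2$. Let $\tau\in\mathcal T_{j+1}$ have neighbors $\tau^-$ and $\tau^+$, where a missing neighbor is replaced by $\tau$. Let $\mathcal A_\tau$ consist of the level-$j$ cohorts whose birth or death cell has $\tau$ as an endpoint. They fill $[S(\tau^-),S(\tau^+)]$ and its translate by $1$.

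Choose as *buffer* a cohort $b$ containing $S(\tau)+\frac12$. It lies outside $\mathcal A_\tau$ and has full mass on $[\tau^-,\tau^+]$. Define

$$\xi_i(\tau)=-\gamma_i(\tau)\quad(i\in\mathcal A_\tau),\qquad\xi_b(\tau)=\frac1{m_b}\sum_{i\in\mathcal A_\tau}\beta_i(\tau^+)\gamma_i(\tau),$$

and $\xi_i(\tau)=0$ for the other cohorts. The buffer is what keeps $B_j$ from growing with $j$. With $i$ ranging over level $j$, set

$$u_i=\sum_\tau\frac{\xi_i(\tau)}{A_\tau}\mathbf e_\tau,\qquad a_\tau=A_\tau\mathbf e_\tau-\sum_i\beta_i(\tau)u_i. \tag{7}$$

*The induction step.* Put $\Gamma_\tau(\tau')=-\sum_i\beta_i(\tau')\xi_i(\tau)$. At level $j+1$ we have

$$\gamma_{\tau'}(\tau)=\Gamma_\tau(\tau')+A_\tau^2\,\mathbb 1_{\tau=\tau'}. \tag{8}$$

The choice of $\xi_b$ gives $\Gamma_\tau(\tau^+)=0$. Let $[\tau',\tau'']$ be a cell with endpoint $\tau$, contained in the cell $[\sigma,\sigma']$ of $\mathcal T_j$. During it, mass $L_{j+1}/L_j$ passes from type $\sigma$ to type $\sigma'$, entirely within $\mathcal A_\tau$. Hence

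$$\Gamma_\tau(\tau')-\Gamma_\tau(\tau'')=\frac{L_{j+1}}{L_j}\big(\gamma_\sigma(\tau)-\gamma_{\sigma'}(\tau)\big)>0. \tag{9}$$

So $\Gamma_\tau\ge0$ at $\tau^-$, $\tau$ and $\tau^+$.

Consider any other node. If its window omits the buffer, every term of $\Gamma_\tau$ is nonnegative. If its window contains the buffer, it contains the same members of $\mathcal A_\tau$ as the window at $\tau^-$ or at $\tau^+$. Thus $\Gamma_\tau\ge0$ at all nodes, and the new functions $\gamma$ are nonnegative.

By linearity it suffices to check (6) at the endpoints of a cell. The first inequality follows from (8), (9) and $A_\tau^2\le L_{j+1}D/(2p)$. For the second, $\gamma_{\tau'}(\tau')\le\frac32L_{j+1}D$, while $\gamma_{\tau'}(\tau'')$ is a sum of at most two differences (9), from this cell and the next. Since $L_{j+1}D$ is nonincreasing in time, that sum is at most $3L_{j+1}D$. This completes the induction.

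*Gradients.* By (7) and linear interpolation, the sum over all levels is

$$w(t)=\sum_i\beta_i(t)v_i=\sum_{j=1}^{p-1}\omega_j(t).$$

Consequently $\|w(k+1)-w(k)\|^2\le D$.

At level $p-1$ the gradient of a cohort is $G_i=\gamma_i$. At a level $j\le p-2$ it is linear between the nodes of $\mathcal T_{j+1}$, where it equals $\gamma_i(\tau)+\xi_i(\tau)$. It therefore vanishes throughout the birth and death cells of $i$. All gradients are nonnegative at all times.

The members of $\mathcal A_\tau$ and the buffer have comparable masses, so $|\xi_i(\tau)|=O(B_jL_jD)$. Hence

$$G_i(t)=O(B_jL_jD)\qquad\text{whenever }\beta_i(t)>0. \tag{10}$$

Each cohort has $\xi_i(\tau)\ne0$ for only $O(1)$ nodes. By (5), $\|u_i\|^2=O(pB_j^2L_j^2D/L_{j+1})=O_*(\eta)$. Then (7) gives $\|v_i\|^2=O_*(\eta)$.

*Atoms.* Let $R_j=c_1B_j$, where $c_1$ is a large absolute multiple of $100$. Split a level-$j$ cohort into $R_jL$ atoms of equal mass, where $L$ is the larger of the lengths of its birth and death cells. They share its vector and cost. Let equally many be born in each unit step of the birth cell, and equally many die in each unit step of the death cell. At integer times all gradients are unchanged. Put $\theta^2=D/4$.

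In each step at least $100$ atoms are born, and at most $8\sum_jR_j\le40c_1p$ move. So (A2) holds with $c_0=40c_1$.

Only level $p-1$ contributes to the sum in (A3). By (6) it contributes at least $D/2$, which proves (A3).

A level-$j$ atom has mass $O(1/(R_jL_j))$. By (10), $\beta_iG_i=O(D/c_1)\le\theta^2/20$ for large $c_1$. When an atom moves, its gradient is zero or, at level $p-1$, at most $B_{p-1}L_{p-1}D=O_*(\sqrt{\eta D})$ by (5). In each further step the gradient changes by at most $\|v_i\|\sqrt D=O_*(\sqrt{\eta D})$. So (A4) holds for small $\eta$.

*The opening steps.* Let $N$ be the number of atoms present at time $2^{g_0}$. It is a multiple of $100$ and at least $2^{g_0}$. Both $N$ and the masses of these atoms depend only on $p$ and $h$. Divide them into groups $s=1,\dots,N/100$ of $100$ atoms each, with total masses $\bar m_s$. As $g_0$ is large, we can arrange that the last $h$ groups survive the first $h$ steps after time $2^{g_0}$.

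For each $s$ add a *reservoir* atom of cost $c_2\eta$ and mass $\bar m_s+\bar m_{s+h+1}+\bar m_{s+2(h+1)}+\cdots$. The first $h+1$ reservoirs have new, mutually orthogonal vectors of norm $\sqrt\eta$. The others have the zero vector.

Start with only the first $h+1$ reservoirs present, and prepend $N/100$ steps. In the $s$-th of them, reservoir $s$ dies, group $s$ is born, and reservoir $s+h+1$ is born if it exists. These steps conserve mass and respect (A2). Use for them the threshold of the first generation, which is a fixed multiple of $\sqrt\eta$.

The gradients of all non-reservoir atoms are $O_*(\eta)$, independently of $c_2$. In an opening step the sum in (A3) is therefore at least $\bar m_s(c_2-O_*(1))\eta$. This exceeds $2\theta^2$ for a suitable $c_2=O_*(1)$.

For small $\eta$, every gradient is at most $\lambda\theta$ in absolute value until the end of the first generation. Afterwards the reservoirs are absent and have positive gradients. So (A4) still holds. For (A5), take $v_*=\eta^{-1}\sum_iG_i^0v_i$, summed over the initial reservoirs. Its norm is $O_*(\sqrt\eta)$.

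Finally, multiply all masses, costs and thresholds, and $v_*$, by $\lambda/p$. This preserves (A2)–(A5) and gives (A1). After shifting time to start at $0$, the definition of $D$ gives the bound on $\theta_k$. $\square$

### 4.4 The lower bound

**Theorem 2.** *There is an absolute constant $n_0$ such that, for all $n_B\ge n\ge n_0$, some $c>0$ has the following property. For every $k\ge1$ there are an instance of (1) and an initial working set for which*

$$\kappa\le70n_B,\qquad l\le3n_B+2nk,\qquad\Delta_k\ge c\,P\,k^{-n_0/n}.$$

*The kernel is linear and $Q$ is positive definite. The bound holds for both selection rules, however ties are broken.*

*Proof.* Put $n_0=2c_0+12$ and $p=\lfloor(n-6)/c_0\rfloor$. Then $c_0p+6\le n$ and $p\ge n/n_0$. Take $h$ and $\lambda$ from Lemma 2, and apply that lemma to a plan of length $2k$ from Lemma 3. The sum $\sum_{s=k}^{2k-1}\theta_s^2$ is at least a constant times $k^{-1/p}\ge k^{-n_0/n}$. $\square$

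**Corollary 1.** *Fix $n_B\ge n_N\ge n_0$. On the instances with $\kappa\le70n_B$, the worst-case number of iterations that the second-order rule needs for relative accuracy $\varepsilon$ is*

$$\Omega(\varepsilon^{-n_N/n_0})\qquad\text{and}\qquad O(\varepsilon^{-n_N}).$$

*With one new index per iteration, the same rule solves every one of these instances in $O(n_B/\varepsilon)$ iterations.*

*Proof.* Combine Theorems 1 and 2. $\square$

## 5 Conclusions and Future Work

The second-order algorithm of [1] has a convergence rate that does not depend on the number of samples. The rate is optimal when one new index enters per iteration. In the worst case its exponent falls in inverse proportion to the number of new indices, and no fixed amount of inheritance prevents this.

The lower bound does not describe typical data. The constant $n_0$ is large, the subproblems are nearly singular and solved exactly, and the training set grows with the required accuracy. We have not determined the exact exponent for any $n_N\ge2$, nor whether the slowdown occurs with Gaussian kernels. For the first-order rule we proved only the lower bound, and we do not know whether it has any rate independent of $l$.
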